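# ERROR-DRIVEN LEARNING IN HARMONIC GRAMMAR WHEN THE CONSTRAINTS CAN BE CHANGED

Claude

*Autonomous unpublished manuscript*

**Abstract** — The Perceptron, the standard error-driven learner for HG, can be exponentially slower than the OT learner even when the two frameworks predict the same typology. That comparison gives both frameworks the same constraints. Can HG catch up by deriving the typology from different ones? For Magri's counterexample it can: erasing a few stars turns five million errors into at most 148. It also can for every OT typology of two-way choices that is defined by two-term implicational universals. The main result is that three-term universals make this impossible. I construct $n$ binary constraints whose OT and HG typologies coincide, such that *every* constraint set of subexponential size with that HG typology forces $2^{\Omega(n)}$ errors. The bound holds for the original and the truncated Perceptron, deterministic or stochastic, on the most favorable training sequence. Moderate overgeneration does not help: for polynomial learning, it is necessary and sufficient to inflate this typology by a factor $2^{\Theta(n/\log n)}$.

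**Contents**

1. Introduction
2. A change of constraints can make HG error-driven learning fast
3. Some typologies keep HG error-driven learning slow after a change of constraints
4. Efficiency then requires massive overgeneration
5. Conclusions

Appendix A. Preliminaries and proof of theorem 1
Appendix B. Details concerning the typology
Appendix C. Proofs of theorems 3 and 4
References

## 1. Introduction

An error-driven learner sees one datum at a time, adjusts its grammar when that datum is mishandled, and remembers nothing but the grammar. In *Optimality Theory* (OT; Prince and Smolensky 2004), such a learner can rank $n$ constraints with at most $n(n-1)/2$ errors (Tesar and Smolensky 1998). In *Harmonic Grammar* (HG; Legendre, Miyata, and Smolensky 1990), the usual learner is the Perceptron (Boersma and Pater 2016). Magri (ms., 2015) shows that its updates can be truncated at zero without losing convergence. He also shows that it can be very slow (Magri ms., 2016). In his counterexample, ten constraints cost the Perceptron about five million errors and the OT learner fewer than fifty, although OT and HG predict the same typology. He concludes that efficiency guarantees for HG must be restricted to specific constraint sets.

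This comparison hands the same constraints to both frameworks. But constraints are not observed. They are posited in order to derive a typology, and the two frameworks need not posit the same ones, as Magri himself notes (ms., section 5; see also Pater 2009). A proponent of HG thus has an obvious reply: keep the typology and choose better constraints. This paper asks whether that reply is always available. As far as I know, the question has not been raised before.

Section 2 shows that the reply has real force. Magri's counterexample disappears after a change in the violation counts which OT cannot detect. Furthermore, suppose that each underlying form has two candidates and that an OT typology is defined by universals of the familiar shape "if this mapping, then that mapping". Then the typology always has an HG constraint set on which the Perceptron is efficient (theorem 1).

Section 3 shows that the reply nonetheless fails in general. I construct a typology defined by universals of the shape "if these two mappings, then that mapping". It is both the OT and the HG typology of one set of binary constraints (theorem 2). Yet any HG constraint set that generates it has an exponentially small margin on one of two explicit languages. The Perceptron then makes exponentially many errors, unless the constraint set is itself exponentially large (theorem 3).

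Section 4 lets HG generate additional languages. It determines the trade-off between overgeneration and errors for this typology, up to constants in the exponent (theorem 4). Section 5 concludes. The body of the paper states the results and explains them informally. The appendices contain complete proofs, which use only linear algebra and convexity.

## 2. A change of constraints can make HG error-driven learning fast

### 2.1. Typologies and learners

Fix finitely many underlying forms, each with finitely many candidates. A *language* selects one candidate for each form. A constraint assigns to each candidate a non-negative integer number of violations, and is *binary* if that number is always 0 or 1. The *HG typology* of a constraint set consists of the languages whose candidates are the strict winners for some non-negative weights. The *OT typology* is defined in the same way with rankings.

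As in Magri (ms.), a datum is an *elementary weighting condition* (EWC): the vector $\mathbf a$ of the violations of a loser minus those of the winner. The weights $\boldsymbol\theta$ handle it correctly if $\langle\boldsymbol\theta,\mathbf a\rangle>0$. The *radius* $\rho$ is the largest Euclidean norm of an EWC, and $\beta$ is the largest absolute value of an entry. With $d$ constraints we have $\rho^2\le d\beta^2$, so the radius is small unless there are very many constraints or very many stars. The *margin* of a language is the maximum over unit vectors $\boldsymbol\theta$ of the smallest value of $\langle\boldsymbol\theta,\mathbf a\rangle$ on its EWCs.

Except in subsection 2.2, each form $x$ has two candidates, called $+$ and $-$ (say, a process applies or does not). A language is then an assignment $s$ of signs to forms. Let $\mathbf a_x$ be the EWC with winner $+$ and loser $-$. The weights $\boldsymbol\theta$ generate $s$ when the quantity (1) has sign $s(x)$ for every $x$.

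$$\text{score of }x=\langle\boldsymbol\theta,\mathbf a_x\rangle \tag{1}$$

The *HG learner* starts from null weights and is fed EWCs of the target language in any order. It makes an error on $\mathbf a$ if $\langle\boldsymbol\theta+\boldsymbol\epsilon,\mathbf a\rangle\le0$, where the components of $\boldsymbol\epsilon$ are independent and uniform on $[-\Delta,\Delta]$. It is *deterministic* if $\Delta=0$ and *stochastic* otherwise. After an error it applies one of the two rules (2), where the maximum is componentwise.

$$\text{a. original: }\boldsymbol\theta\leftarrow\boldsymbol\theta+\mathbf a\qquad\qquad\text{b. truncated: }\boldsymbol\theta\leftarrow\max(\boldsymbol\theta+\mathbf a,\mathbf 0) \tag{2}$$

The learner has *converged* when no EWC of the target has a positive probability of causing an error. All results below hold for both rules.

The classical argument of Novikoff (1962), recalled in appendix A.1, gives the following bound. Suppose that the training EWCs have norm at most $\rho$ and satisfy $\langle\mathbf w,\mathbf a\rangle\ge1$ for some non-negative $\mathbf w$. Then

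$$\text{number of errors}\le(1+2\Delta)\,\rho^2\,\|\mathbf w\|^2 . \tag{3}$$

### 2.2. Magri's counterexample depends on the number of stars

Magri's counterexample has $n$ constraints and a single form with candidates $y,z_1,\dots,z_{n-1}$. The target winner is $y$. The left half of (4) gives the violations for $n=5$.

(4)

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ | | $C_1'$ | $C_2'$ | $C_3'$ | $C_4'$ | $C_5'$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $y$ | 0 | 3 | 3 | 2 | 1 | | 0 | 1 | 1 | 1 | 1 |
| $z_1$ | 1 | 0 | 4 | 3 | 1 | | 1 | 0 | 2 | 2 | 1 |
| $z_2$ | 0 | 4 | 0 | 3 | 2 | | 0 | 2 | 0 | 2 | 2 |
| $z_3$ | 0 | 3 | 4 | 0 | 2 | | 0 | 1 | 2 | 0 | 2 |
| $z_4$ | 0 | 3 | 3 | 3 | 0 | | 0 | 1 | 1 | 2 | 0 |

In the right half, I have renumbered each column with consecutive integers. Each constraint orders the candidates as before, so nothing changes for OT. For general $n$, the new EWC comparing $y$ with $z_i$ has the entries $1,-1,1,1$ in columns $i,\dots,i+3$, as far as those columns exist.

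The weights $\mathbf w=(2,\dots,2,1)$ make $y$ win by at least 1. A unit weight on $C'_{i+1}$ alone makes $z_i$ win by at least 1. The HG typology therefore still consists of the same $n$ languages. By (3), the deterministic learner now makes at most $4(4n-3)$ errors on the target $y$, and at most 16 on any other target. For $n=10$, five million errors have become at most 148.

### 2.3. Typologies defined by two-term universals

A *two-term universal* of a typology is a true statement of the shape "every language that gives $x$ this candidate gives $y$ that candidate", possibly with $x=y$. These statements form the *T-order* of Anttila and Andrus (2006); Magri (2018) studies their geometry in HG. A typology is *defined by its two-term universals* if it contains every language that obeys them all. Implicational hierarchies are the standard example.

**Theorem 1.** *Suppose that every form has two candidates. Let $\mathcal T$ be the non-empty OT typology of $n$ constraints, and suppose that it is defined by its two-term universals. Then there is a set of at most $2n^3$ binary constraints whose OT and HG typologies both equal $\mathcal T$, and with which the HG learner satisfies*

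$$\text{number of errors}\le10\,(1+2\Delta)\,n^4 \tag{5}$$

*on every language of $\mathcal T$.* ■

The new constraint set has one constraint that favors a default language. For each possible departure from the default, it has a constraint that favors that departure together with its consequences. Appendix A.2 shows that there are few distinct departures, and that each language needs at most $n$ of the corresponding constraints.

### 2.4. Summary

A slow constraint set does not show that the typology it generates is hard for HG. An argument against the HG learner that leaves the choice of constraints open needs a new counterexample. With two candidates per form, that counterexample must involve universals with at least three terms.

## 3. Some typologies keep HG error-driven learning slow after a change of constraints

### 3.1. The typology

Fix $k\ge1$. For $i=1,\dots,k$, the $i$th *block* consists of seven forms $p_i,u_i,v_i,q_i,e_i,f_i,g_i$. Between blocks $i$ and $i+1$ there is one more form $h_i$, called a *link*. I write $x,y\Rightarrow z$ for the universal "if $x$ and $y$ get the same sign, then $z$ gets that sign too". The typology $\mathcal T_k$ consists of all languages on these $8k-1$ forms that obey (6).

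$$\begin{array}{llll}\text{a.}& p_i,e_i\Rightarrow u_i\qquad & p_i,f_i\Rightarrow v_i\qquad & p_i,g_i\Rightarrow q_i\\ & u_i,v_i\Rightarrow q_i & e_i,v_i\Rightarrow g_i & f_i,u_i\Rightarrow g_i\\[3pt] \text{b.}& q_i,h_i\Rightarrow p_{i+1}&(i<k)&\end{array} \tag{6}$$

Two of its languages will be the hard targets.

(7) a. The *ascending* language gives $+$ to every form.
  b. The *descending* language gives $+$ to all $p_i,u_i,v_i,q_i$ and $-$ to all $e_i,f_i,g_i,h_i$.

### 3.2. The OT and HG typologies coincide

Each block comes with twelve binary constraints. Six are listed in (8). An entry shows the preferred candidate, the other candidate getting one star. Blank cells and unlisted forms get no stars. The other six constraints $\bar K_1,\dots,\bar K_6$ have the opposite preferences. The column $h_{i-1}$ is omitted for $i=1$, and $h_i$ for $i=k$.

(8)

| | $h_{i-1}$ | $p_i$ | $u_i$ | $v_i$ | $q_i$ | $e_i$ | $f_i$ | $g_i$ | $h_i$ |
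|---|---|---|---|---|---|---|---|---|---|
| $K_1$ | + | + | | | | − | − | − | |
| $K_2$ | | | + | | + | + | | + | − |
| $K_3$ | | | | + | + | | + | + | − |
| $K_4$ | + | + | + | | + | | − | | − |
| $K_5$ | + | + | | + | + | − | | | − |
| $K_6$ | | | + | − | | + | − | | |

**Theorem 2.** *The OT and HG typologies of these $n=12k$ binary constraints both equal $\mathcal T_k$. This typology has $32\cdot48^{k-1}$ languages.* ■

The proof is in appendix B. In particular, no language here requires a gang effect, and the OT learner of Tesar and Smolensky acquires each of them with at most $n(n-1)/2$ errors.

### 3.3. Lower bounds for arbitrary constraint sets

In (8), every universal $x,y\Rightarrow z$ holds because $\mathbf a_z=\mathbf a_x+\mathbf a_y$. These sums entail (9).

$$\mathbf a_{q_i}=2\mathbf a_{p_i}+\mathbf a_{e_i}+\mathbf a_{f_i},\qquad \mathbf a_{q_i}=\mathbf a_{p_i}+\mathbf a_{g_i},\qquad \mathbf a_{p_{i+1}}=\mathbf a_{q_i}+\mathbf a_{h_i} \tag{9}$$

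Consider the scores of $p_1,q_1,p_2,q_2,\dots$ in that order. In the ascending language they more than double within each block. In the descending language they decrease throughout.

The main point is that the typology itself forces (9). Any constraint set with HG typology $\mathcal T_k$ satisfies these identities, once each $\mathbf a_x$ is multiplied by a suitable positive number. Such multipliers could offset the doubling in the ascending language, but they would steepen the decrease in the descending language by the same amount.

**Theorem 3.** *Consider any constraint set whose HG typology is $\mathcal T_k$. Let $\mu$ be the smaller of the margins of the two languages (7). For each of the two, take the smallest number of errors with which the HG learner can converge, and let $E$ be the larger of these two numbers. Then*

$$\text{a. }\ \frac{\rho^2}{\mu^2}>2^{k}\qquad\quad\text{b. }\ E>\frac{2^{k}}{(1+2\Delta)\,\rho^4}\qquad\quad\text{c. }\ E>\frac{\Delta}{\beta}\,2^{k/2}. \tag{10}$$

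■

The proof is in appendix C. Claim (10a) says that the classical Perceptron error-bound $\rho^2/\mu^2$ is exponential for every constraint set without exception. Claim (10b) says that the actual number of errors is exponential, even on the best training sequence, unless there are exponentially many constraints or stars. Claim (10c) says that for the stochastic learner not even exponentially many constraints help.

To illustrate, let $k=100$. The OT learner makes fewer than 720,000 errors. Let the HG analyst choose up to a million binary constraints freely, provided that they generate the same typology. Then $\rho^4\le10^{12}$, and the deterministic learner makes more than $10^{18}$ errors on one of the two languages.

### 3.4. Discussion

Several ingredients come from elsewhere. That large weights force many Perceptron updates goes back to Minsky and Papert (1969). The seven forms of a block make up the *non-Fano* configuration, whose rigidity is classical (Oxley 2011). OT evaluation of two-candidate forms is the composition of sign vectors used in the theory of oriented matroids (Björner et al. 1999). Playing the two languages against each other amounts to using a cycle of circuit ratios, which Dadush et al. (2020) identify as the obstacle to improving a matrix by rescaling.

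There are two close precedents for lower bounds over all representations. The first is Goodman, Pollack, and Sturmfels (1990), who construct point configurations with a doubly exponential spread in every realization. Those configurations have no realization with small integer coordinates, whereas $\mathcal T_k$ has a small binary constraint set on which OT and HG agree. The links are what keeps that set small: they transmit the doubling along the chain while letting OT rank one block at a time.

The second precedent is the literature on margins under arbitrary embeddings (Ben-David, Eiron, and Simon 2002). In particular, Buhrman, Vereshchagin, and de Wolf (2007), together with Linial and Shraibman (2009), give a margin of $2^{-\Omega(n^{1/3})}$ for decision lists, which are close relatives of OT grammars. Such bounds tolerate any amount of overgeneration. For that very reason they need a superpolynomial number of forms, since $m$ forms can always be memorized with margin $1/\sqrt m$. Nor do they provide coinciding typologies. Theorem 3 has coinciding typologies, an exponent linear in $n$, and fewer forms than OT constraints. In exchange, it requires HG to get the typology right. Section 4 relaxes that requirement.

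### 3.5. Summary

The typology $\mathcal T_k$ is easy for the OT learner and can be generated exactly in HG. No constraint set of reasonable size that generates it is easy for the HG learner. Together with theorem 1, this places the boundary between two-term and three-term universals.

## 4. Efficiency then requires massive overgeneration

### 4.1. The trade-off between errors and additional languages

An analyst might accept some additional languages in return for faster learning. For a constraint set whose HG typology $\mathcal H$ contains $\mathcal T_k$, define the *overgeneration factor* as in (11).

$$F=|\mathcal H|\,/\,|\mathcal T_k| \tag{11}$$

To stop the doubling, the constraint set must give up some of the linear relations behind (9). Giving up one relation only cuts the chain into two pieces, at least one of which is still long. Many cuts are needed, and each turns out to multiply the typology by a constant factor.

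**Theorem 4.** **(I)** *There is an absolute constant $c$ such that, for any constraint set whose HG typology contains $\mathcal T_k$, the three bounds (10) hold with $k$ replaced by*

$$\frac{k}{1+c\log_2F}-1 \tag{12}$$

*whenever this quantity is positive.* **(II)** *For each integer $j$ with $0\le j<k$, there is a set of $12k+2j$ binary constraints whose OT and HG typologies coincide, contain $\mathcal T_k$, and have $F=(4/3)^j$, and with which the HG learner satisfies*

$$\text{number of errors}\le14\,(1+2\Delta)\,k\cdot64^{\lceil k/(j+1)\rceil} \tag{13}$$

*on every language.* ■

The proof is in appendix C. It gives $c=2^{16}$, which I have not tried to optimize.

### 4.2. Discussion

Fix $\Delta$ and consider constraint sets whose radius is polynomial in $n=12k$. By claim (I), overgeneration by a constant factor still leaves $2^{\Omega(n)}$ errors. Overgeneration by a polynomial factor leaves $2^{\Omega(n/\log n)}$ errors. A polynomial number of errors requires $F=2^{\Omega(n/\log n)}$. Claim (II) with $j=\lceil k/\log_2k\rceil$ shows that a factor $2^{O(n/\log n)}$ also suffices.

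The theorem bears on the kernel method, which Magri (ms., subsection 3.4) discusses as the usual remedy for small margins. On finitely many forms, a kernel amounts to finitely many real-valued features. Each feature and its opposite can be regarded as constraints, and the proof of the margin bound does not use integrality. A kernel can therefore give every language of $\mathcal T_k$ a polynomial ratio $\rho/\mu$ only by expressing $2^{\Omega(n/\log n)}$ times as many languages.

### 4.3. Summary

The HG learner can be made efficient on $\mathcal T_k$. With constraint sets of polynomial size, this is possible only if almost all the predicted languages lie outside $\mathcal T_k$.

## 5. Conclusions

Magri's comparison of OT and HG holds both the typology and the constraints fixed. This paper has freed the constraints. His counterexample then disappears, as does any counterexample with two candidates per form that is defined by two-term universals. His conclusion survives in a stronger form. There is a typology common to both frameworks which the OT learner acquires efficiently, and for which HG cannot combine a small constraint set, an approximately correct typology, and a fast Perceptron.

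The result has three limits. First, it concerns the additive learners (2), not every learner that outputs weights. One could, for instance, run the OT learner and convert its ranking into exponentially spaced weights. Second, (10b) says nothing about the deterministic learner on constraint sets of radius $2^{k/4}$ or more. Third, $\mathcal T_k$ is an abstract typology, like Magri's. Theorem 1 indicates where a phonological analogue would have to be sought: among typologies with more than two candidates per form, or with universals that their T-order does not capture.

## Appendix A. Preliminaries and proof of theorem 1

### A.1. Three standard facts

A typology *shatters* a set of forms if every assignment of signs to that set extends to one of its languages. Claim (I) below is Novikoff's argument, as extended to noise by Boersma and Pater (2016); for truncation, see Magri (2015). Claim (II) is the exponential weighting of Prince and Smolensky (2004).

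**Lemma 1.** **(I)** *After $t$ errors, the HG learner has $\|\boldsymbol\theta\|^2\le(1+2\Delta)\rho^2t$. Furthermore, (3) holds.* **(II)** *Suppose that the top $r$ constraints of a ranking decide every form. Give them the weights $(\beta+1)^{r-1},\dots,\beta+1,1$ and give the others weight zero. These weights generate the same language, with all scores at least 1 in absolute value. Hence the OT typology is contained in the HG typology.* **(III)** *If the HG typology shatters a set of forms, their vectors $\mathbf a_x$ are linearly independent.* ■

*Proof.* (I) At an error, $\langle\boldsymbol\theta,\mathbf a\rangle\le\Delta\|\mathbf a\|_1\le\Delta\rho^2$, because $\mathbf a$ has integer entries. Hence $\|\boldsymbol\theta+\mathbf a\|^2\le\|\boldsymbol\theta\|^2+(1+2\Delta)\rho^2$. Truncation does not increase the norm, so the first claim follows. Truncation does not decrease $\langle\mathbf w,\boldsymbol\theta\rangle$ when $\mathbf w\ge\mathbf 0$. Thus $t\le\langle\mathbf w,\boldsymbol\theta\rangle\le\|\mathbf w\|\,\rho\sqrt{(1+2\Delta)t}$, which gives (3).

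(II) If the deciding constraint has weight $(\beta+1)^i$, the lower ones contribute at most $\beta\sum_{m<i}(\beta+1)^m=(\beta+1)^i-1$ in absolute value.

(III) Suppose $\sum_x\lambda_x\mathbf a_x=\mathbf 0$ with some $\lambda_x\neq0$. Weights that generate a language with $s(x)\lambda_x\ge0$ for all $x$ in the set give $\sum_x\lambda_x\langle\boldsymbol\theta,\mathbf a_x\rangle>0$, a contradiction. □

### A.2. Proof of theorem 1

The proof has three parts. The *first* describes $\mathcal T$ by an order and a conflict relation, in the standard manner of event structures (Nielsen, Plotkin, and Winskel 1981).

Rename the candidates so that one language of $\mathcal T$ gives $-$ to every form. Identify a language with the set $S$ of forms that get $+$. Call a form *variable* if it belongs to some language of $\mathcal T$. For variable forms, write $x\le y$ if every language of $\mathcal T$ containing $y$ contains $x$. Write $x\mathbin{\#}y$ if none contains both. Since $\emptyset\in\mathcal T$, no universal leads from a $-$ to a $+$. The hypothesis therefore says that $\mathcal T$ consists exactly of the sets of variable forms that are downward closed under $\le$ and contain no pair $x\mathbin{\#}y$. Let $R$ contain one representative from each class of the equivalence $x\le y\le x$.

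The *second* part defines the new constraints. The constraint $C_0$ prefers $-$ on every form. For $r\in R$, the constraint $C_r$ prefers $+$ on the forms $x\le r$, prefers $-$ on the forms $x\mathbin{\#}r$, and is indifferent elsewhere. The resulting EWCs satisfy the following inequalities componentwise.

- If $x\le y$, then $\mathbf a_x\ge\mathbf a_y$. Indeed, $y\le r$ implies $x\le r$, and $x\mathbin{\#}r$ implies $y\mathbin{\#}r$.
- If $x\mathbin{\#}y$, then $\mathbf a_x+\mathbf a_y\le\mathbf 0$. Indeed, $x\le r$ implies $y\mathbin{\#}r$, and symmetrically.
- If $x$ is not variable, then $\mathbf a_x\le\mathbf 0$.

Since weights are non-negative, the new HG typology is contained in $\mathcal T$.

Conversely, let $S\in\mathcal T$ and let $M$ be the set of maximal elements of $S\cap R$. On a form in $S$, some $C_r$ with $r\in M$ prefers $+$ and none prefers $-$. On a form outside $S$, none prefers $+$. So $S$ is generated by ranking these constraints on top, followed by $C_0$. By lemma 1(II), both new typologies equal $\mathcal T$. Furthermore, let $\mathbf w$ give weight 2 to these constraints, weight 1 to $C_0$, and weight 0 to the rest. It generates $S$ with all scores at least 1 in absolute value, and $\|\mathbf w\|^2=4|M|+1$.

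The *third* part bounds $|M|$ and $|R|$ using the $n$ original constraints. Any antichain in $S\cap R$ is shattered by $\mathcal T$, since the downward closure of each of its subsets belongs to $\mathcal T$. By lemma 1(II) and (III), applied to the original constraints, it has at most $n$ elements. In particular $|M|\le n$.

Let $\mathbf b_x\in\{-1,0,1\}^n$ record the preferences of the original constraints on $x$. For a variable form it has both a $1$ and a $-1$. I claim that $x\le y$ implies $\mathbf b_x\ge\mathbf b_y$. Otherwise, some constraint has preferences $(-1,1)$, $(0,1)$, or $(-1,0)$ on $(x,y)$. Rank it first. In the second case follow it by a constraint preferring $-$ on $x$, and in the third case by one preferring $+$ on $y$. The resulting language contains $y$ but not $x$, a contradiction.

Distinct elements of $R$ have distinct vectors $\mathbf b_x$. The sum of the entries is thus strictly monotone along a chain in $R$, and it lies between $2-n$ and $n-2$. So a chain has fewer than $2n$ elements. Partitioning $S\cap R$ into antichains by height gives $|S\cap R|<2n^2$.

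Finally, for each original constraint choose a language generated with that constraint on top. Every variable form lies in one of these $n$ languages, so $|R|<2n^3$. There are therefore at most $2n^3$ new constraints, whence $\rho^2\le2n^3$. Since $\|\mathbf w\|^2\le5n$, the bound (3) yields (5). □

## Appendix B. Details concerning the typology

### B.1. The patterns on one block

I drop the index $i$. The universals (6a) and the set of twelve constraints are both invariant under two symmetries. One reverses all signs. The other exchanges $u$ with $v$ and $e$ with $f$. Assume then that $p$ gets $+$. The universals (6a) leave the following possibilities.

- If $u$ and $v$ get $+$, so does $q$. If $e$ or $f$ gets $+$, so does $g$. This leaves five patterns.
- If $u$ gets $+$ and $v$ gets $-$, then $f$ gets $-$. Moreover, $g$ can get $+$ only if $q$ and $e$ do. This leaves five patterns, and the symmetric case leaves five more.
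- If $u$ and $v$ get $-$, so do $q,e,f,g$. This leaves one pattern.

Up to the symmetries, these are the ten patterns in (14). Each is generated by the ranking shown, whose three constraints decide all seven forms, as can be read off (8).

(14)

| $p$ | $u$ | $v$ | $q$ | $e$ | $f$ | $g$ | ranking |
|---|---|---|---|---|---|---|---|
| + | + | + | + | + | + | + | $K_2\gg K_3\gg K_1$ |
| + | + | + | + | + | − | + | $K_2\gg K_1\gg K_3$ |
| + | + | + | + | − | − | + | $K_4\gg K_5\gg K_2$ |
| + | + | + | + | − | − | − | $K_1\gg K_2\gg K_3$ |
| + | + | − | + | + | − | + | $K_2\gg K_1\gg\bar K_3$ |
| + | + | − | + | + | − | − | $K_4\gg K_6\gg K_1$ |
| + | + | − | + | − | − | − | $K_1\gg K_2\gg\bar K_3$ |
| + | + | − | − | + | − | − | $\bar K_3\gg K_2\gg K_1$ |
| + | + | − | − | − | − | − | $K_1\gg\bar K_3\gg K_2$ |
| + | − | − | − | − | − | − | $K_1\gg\bar K_2\gg\bar K_3$ |

All of these patterns obey (6a). A block therefore has exactly 32 patterns, 16 for each sign of $p$.

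### B.2. Proof of theorem 2

Inspection of (8) shows that $\mathbf a_z=\mathbf a_x+\mathbf a_y$ for every universal $x,y\Rightarrow z$ in (6). Hence the HG typology is contained in $\mathcal T_k$. By lemma 1(II), it remains to generate each $s\in\mathcal T_k$ by a ranking.

For each block, take the ranked triple of constraints that B.1 provides for the pattern of $s$. I rank these $k$ triples one above the other, with all remaining constraints at the bottom. In any order of the triples, the forms inside the blocks get the right signs.

The link $h_i$ is decided by the higher of the triples $i$ and $i+1$. On $h_i$, the constraints of block $i$ have the opposite of their preference on $q_i$. Those of block $i+1$ have the same preference as on $p_{i+1}$. So $h_i$ gets $-s(q_i)$ if triple $i$ is higher, and $s(p_{i+1})$ otherwise. The universal (6b) says precisely that $s(h_i)$ equals at least one of these two values. For each link, choose a relative order of its two triples that yields $s(h_i)$. These choices orient the edges of a path. They therefore contain no cycle and extend to a linear order of the triples, which generates $s$.

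To count the languages, add the blocks from left to right. The 16 patterns with $s(p_{i+1})=s(q_i)$ allow both signs on $h_i$, and the other 16 allow one. Each new block thus multiplies the count by 48. □

**Lemma 2.** *The typology $\mathcal T_k$ shatters each set $\{p_i,u_i,v_i\}$. For each universal $x,y\Rightarrow z$ in (6), all six sign patterns on $x,y,z$ that obey it occur in $\mathcal T_k$.* ■

*Proof.* Weights on $K_1,K_2,K_3$ and their opposites give the $3k$ forms $p_i,u_i,v_i$ arbitrary real scores. Every score is a non-zero linear function of these. The functions for $x$ and $y$ are not proportional, and the function for $z$ is their sum. Each desired pattern therefore holds on a non-empty open set, which contains a point where no score vanishes. □

## Appendix C. Proofs of theorems 3 and 4

In C.1–C.3, the vectors $\mathbf a_x\in\mathbb R^d$ come from an arbitrary constraint set whose HG typology $\mathcal H$ contains $\mathcal T_k$. Lemmas 3 and 4 do not assume that they are integral.

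For each universal $x,y\Rightarrow z$, the vectors $\mathbf a_x,\mathbf a_y$ are linearly independent by lemmas 2 and 1(III). Call the universal *intact* if $\mathbf a_z$ lies in their span, and *broken* otherwise. The universals displayed in (6) are said to have *index* $i$. An index is *damaged* if some universal with that index is broken.

### C.1. Intact universals force the doubling

**Lemma 3.** *Suppose that $\ell\ge1$ consecutive indices are undamaged. Let $p$ be the form $p_i$ for the first of them, and $q$ the form $q_i$ for the last. Let $\boldsymbol\theta^\uparrow,\boldsymbol\theta^\downarrow\in\mathbb R^d$, possibly with negative entries, give scores with the signs of the ascending and the descending language respectively. Then*

$$\langle\boldsymbol\theta^\uparrow,\mathbf a_q\rangle\,\langle\boldsymbol\theta^\downarrow,\mathbf a_p\rangle\;>\;2^\ell\,\langle\boldsymbol\theta^\uparrow,\mathbf a_p\rangle\,\langle\boldsymbol\theta^\downarrow,\mathbf a_q\rangle, \tag{15}$$

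*and all four scores are positive.* ■

*Proof.* Consider an intact universal and write $\mathbf a_z=\alpha\mathbf a_x+\alpha'\mathbf a_y$. By lemma 2, the patterns $(+,+,+)$, $(+,-,+)$, and $(-,+,+)$ on $x,y,z$ occur in $\mathcal H$. If $\alpha\le0$, the first requires $\alpha'>0$ and the second requires $\alpha'<0$. Hence $\alpha>0$, and symmetrically $\alpha'>0$.

Multiplying each $\mathbf a_x$ by its own positive number affects neither the hypotheses nor (15). I use this freedom block by block, from left to right. Suppose that $\mathbf a_{p_i}$ has been fixed. Using the first three universals of (6a), rescale the pairs $(u_i,e_i)$, $(v_i,f_i)$, and $(q_i,g_i)$ so that

$$\mathbf a_{u_i}=\mathbf a_{p_i}+\mathbf a_{e_i},\qquad\mathbf a_{v_i}=\mathbf a_{p_i}+\mathbf a_{f_i},\qquad\mathbf a_{q_i}=\mathbf a_{p_i}+\mathbf a_{g_i}.$$

The fourth universal gives $\mathbf a_{q_i}=\lambda\mathbf a_{u_i}+\lambda'\mathbf a_{v_i}$. The fifth gives $\mathbf a_{g_i}=\gamma\mathbf a_{e_i}+\gamma'\mathbf a_{v_i}$. Comparing the two resulting expressions for $\mathbf a_{g_i}$, we get

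$$\lambda\mathbf a_{u_i}+\lambda'\mathbf a_{v_i}-\mathbf a_{p_i}=\gamma\,(\mathbf a_{u_i}-\mathbf a_{p_i})+\gamma'\mathbf a_{v_i}.$$

The vectors $\mathbf a_{p_i},\mathbf a_{u_i},\mathbf a_{v_i}$ are independent by lemmas 2 and 1(III). Hence $\gamma=1$ and $\lambda=1$. The sixth universal gives $\lambda'=1$ in the same way. This proves the first two identities of (9). If $i$ is not the last of the $\ell$ indices, use (6b) to rescale the pair $(p_{i+1},h_i)$ so that the third identity holds, and continue with the next block.

The forms $p_i$ and $q_i$ have positive scores in both languages. In the ascending language, (9) makes the score of $q_i$ exceed twice that of $p_i$, and the score of $p_{i+1}$ exceed that of $q_i$. Hence $\langle\boldsymbol\theta^\uparrow,\mathbf a_q\rangle>2^\ell\langle\boldsymbol\theta^\uparrow,\mathbf a_p\rangle$. In the descending language, $g_i$ and $h_i$ have negative scores, so (9) gives $\langle\boldsymbol\theta^\downarrow,\mathbf a_p\rangle>\langle\boldsymbol\theta^\downarrow,\mathbf a_q\rangle$. The product of these two inequalities is (15). □

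### C.2. Broken universals multiply the typology

**Lemma 4.** *If $j$ indices are damaged, then $F\ge(1+2^{-13})^{j/6}$.* ■

*Proof.* The difficulty is that violations of different universals might be tied to each other. The proof finds many universals that can be violated independently. It has four parts.

The *first* part separates the broken universals along the chain. Choose a set $J$ of at least $j/2$ damaged indices of the same parity. For each $i\in J$, choose one broken universal $x_i,y_i\Rightarrow z_i$ of index $i$. The *zone* of $i$ consists of the blocks $i,i+1$ and the links $h_{i-1},h_i,h_{i+1}$, as far as they exist. The forms $x_i,y_i,z_i$ lie in the zone of $i$ and outside the zone of every other index in $J$.

For $I\subseteq J$, let $\Sigma_I$ be the set of restrictions of languages of $\mathcal T_k$ to the forms outside the zones of $I$. A zone can be filled in at most $32^2\cdot2^3=2^{13}$ ways. Hence

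$$|\Sigma_I|\ge2^{-13|I|}\,|\mathcal T_k|. \tag{16}$$

The following extension property holds.

(17) Any $\sigma\in\Sigma_I$, together with any signs on the forms $x_i,y_i$ for $i\in I$, extends to a language of $\mathcal T_k$.

To see this, start from a language of $\mathcal T_k$ that extends $\sigma$. For each $i\in I$, lemma 2 provides a language of $\mathcal T_k$ with the desired signs on $x_i,y_i$. Copy its values onto the blocks $i,i+1$ and the link $h_i$. These sets of forms are disjoint for different $i$. Then give every other link $h_m$ in the zones of $I$ the sign of $p_{m+1}$, which satisfies (6b). The links outside the zones are adjacent only to unchanged blocks. All of (6) thus holds, proving (17).

The *second* part removes linear dependencies between the chosen universals. By (17) with $I=J$ and lemma 1(III), the vectors $\mathbf a_{x_m},\mathbf a_{y_m}$ for $m\in J$ are linearly independent. Suppose that $\mathbf a_{z_i}$ lies in their span. Since its universal is broken, its unique expansion uses a vector with some index $\varphi(i)\ne i$.

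Join $i$ to $\varphi(i)$ by an edge whenever $\varphi(i)$ is defined. Every subgraph of the resulting graph on $J$ has at most as many edges as vertices, and hence has a vertex of degree at most two. The graph is therefore 3-colorable. Let $J'$ be a largest color class, so that $|J'|\ge j/6$. By uniqueness of the expansions, we obtain (18).

(18) If $i\in I\subseteq J'$, then $\mathbf a_{z_i}$ is not in the span of $\{\mathbf a_{x_m},\mathbf a_{y_m}:m\in I\}$.

The *third* part constructs languages. Fix $I\subseteq J'$ and $\sigma\in\Sigma_I$. I claim that some language of $\mathcal H$ extends $\sigma$ and violates the chosen universal for every $i\in I$. This is clear if $I$ is empty, so assume it is not.

Let $\Omega$ be the set of strictly positive weight vectors that give the forms outside the zones of $I$ the signs $\sigma$. It is open and convex. Let $\pi:\mathbb R^d\to\mathbb R^{2|I|}$ be the linear map that lists the scores of $x_i,y_i$ for $i\in I$. Every language of $\mathcal H$ is generated by strictly positive weights, since strict inequalities survive small perturbations. By (17), the convex set $\pi(\Omega)$ therefore meets every open orthant.

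It follows that $\pi(\Omega)$ contains the origin. Otherwise, the separation theorem would give a non-zero linear function that is non-negative on $\pi(\Omega)$. But every non-zero linear function is negative throughout some open orthant.

Thus $\Omega\cap\ker\pi$ is a non-empty open subset of $\ker\pi$. By (18), none of the scores of the $z_i$ with $i\in I$ vanishes identically on $\ker\pi$. So there is $\boldsymbol\theta\in\Omega\cap\ker\pi$ at which they are all non-zero.

The map $\pi$ is surjective, because the vectors that define it are independent. Choose $\boldsymbol\eta$ that gives both $x_i$ and $y_i$ a score of the sign opposite to $\langle\boldsymbol\theta,\mathbf a_{z_i}\rangle$, for all $i\in I$. For small $\delta>0$, the vector $\boldsymbol\theta+\delta\boldsymbol\eta$ lies in $\Omega$ and violates all these universals with strict signs. No $\mathbf a_x$ is null, so a further small perturbation makes every score non-zero. This proves the claim.

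The *fourth* part counts. The language just constructed obeys the chosen universal of each $i\in J'\setminus I$, because those three forms get their signs from $\sigma$. The language therefore determines $I$, and then $\sigma$. By (16),

$$|\mathcal H|\ \ge\sum_{I\subseteq J'}|\Sigma_I|\ \ge\ (1+2^{-13})^{|J'|}\,|\mathcal T_k|.$$

Since $|J'|\ge j/6$, the lemma follows. □

### C.3. Proof of theorem 3 and of claim (I) of theorem 4

Suppose that $\ell\ge1$ consecutive indices are undamaged. I first show that the bounds (10) hold with $\ell$ in place of $k$.

For (10a), apply (15) to unit vectors that attain the margins of the two languages. The left side is at most $\rho^2$. The right side is at least $2^\ell\mu^2$.

For (10b), apply (15) to the final weights of two convergent runs, one for each language and each with at most $E$ errors. These weights are integral under both rules (2). The positive scores on the right side are thus at least 1. By lemma 1(I), each score on the left side is at most $\rho^2\sqrt{(1+2\Delta)E}$. Hence $(1+2\Delta)\rho^4E>2^\ell$.

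For (10c), use the same two runs. At convergence the noise must be unable to reverse any score, so each form $x$ with sign $+$ has score at least $\Delta\|\mathbf a_x\|_1$. An update changes each weight by at most $\beta$, so that score is at most $\beta E\|\mathbf a_x\|_1$. Substituting into (15) and canceling $\|\mathbf a_p\|_1\|\mathbf a_q\|_1$ gives $\beta^2E^2>2^\ell\Delta^2$.

Now let $j$ be the number of damaged indices. If $\mathcal H=\mathcal T_k$, lemma 4 forces $j=0$. We can then take $\ell=k$, which proves theorem 3.

In general, lemma 4 and the inequality $\log_2(1+2^{-13})\ge2^{-13}$ give $j\le2^{16}\log_2F$. The undamaged indices form at most $j+1$ intervals. The longest has length at least $(k-j)/(j+1)\ge k/(j+1)-1$. This is at least the quantity (12) with $c=2^{16}$, which proves claim (I) of theorem 4. □

### C.4. Proof of claim (II) of theorem 4

Choose $j$ links that cut the chain into $j+1$ segments of at most $\ell=\lceil k/(j+1)\rceil$ blocks each. Make the constraints (8) indifferent on these links. For each of these links, add one binary constraint preferring $+$ and one preferring $-$, both indifferent on all other forms.

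Different segments and cut links now share no constraints. By theorem 2, the OT and HG typologies both consist of all combinations of a language on each segment with arbitrary signs on the cut links. This set contains $\mathcal T_k$. A segment of $m$ blocks has $\frac23\,48^m$ languages, so the total number is

$$2^j\left(\tfrac23\right)^{j+1}48^k=\left(\tfrac43\right)^j|\mathcal T_k|.$$

No form is evaluated by more than 14 constraints, so $\rho^2\le14$. By B.2, a language on a segment is decided by a ranking of at most $3\ell$ constraints. Lemma 1(II) with $\beta=1$ turns that ranking into weights of squared norm below $64^\ell/3$. Each cut link needs one further weight equal to 1. The resulting vector $\mathbf w$ generates the language with all scores at least 1 in absolute value, and

$$\|\mathbf w\|^2\le(j+1)\left(64^\ell/3+1\right)\le k\cdot64^\ell.$$

The bound (13) now follows from (3). □

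## References

Anttila, Arto, and Curtis Andrus. 2006. T-orders. Manuscript, Stanford University.

Ben-David, Shai, Nadav Eiron, and Hans Ulrich Simon. 2002. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research* 3:441–461.

Björner, Anders, Michel Las Vergnas, Bernd Sturmfels, Neil White, and Günter M. Ziegler. 1999. *Oriented matroids*. 2nd edition. Cambridge University Press.

Boersma, Paul, and Joe Pater. 2016. Convergence properties of a gradual learning algorithm for Harmonic Grammar. In *Harmonic Grammar and Harmonic Serialism*, ed. John McCarthy and Joe Pater. Equinox.

Buhrman, Harry, Nikolay Vereshchagin, and Ronald de Wolf. 2007. On computation and communication with small bias. In *Proceedings of the 22nd IEEE Conference on Computational Complexity*, 24–32.

Dadush, Daniel, Sophie Huiberts, Bento Natura, and László A. Végh. 2020. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In *Proceedings of STOC 52*. arXiv:1912.06252.

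Goodman, Jacob E., Richard Pollack, and Bernd Sturmfels. 1990. The intrinsic spread of a configuration in $\mathbb R^d$. *Journal of the American Mathematical Society* 3:639–651.

Legendre, Géraldine, Yoshiro Miyata, and Paul Smolensky. 1990. Harmonic Grammar: A formal multi-level connectionist theory of linguistic well-formedness: Theoretical foundations. In *Annual conference of the Cognitive Science Society 12*, 388–395.

Linial, Nati, and Adi Shraibman. 2009. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing* 18:227–245.

Magri, Giorgio. Ms. Error-driven learning in Harmonic Grammar. Rutgers Optimality Archive, ROA 1193.

Magri, Giorgio. 2015. How to keep the HG weights non-negative: the truncated Perceptron reweighing rule. *Journal of Language Modelling* 3:345–375.

Magri, Giorgio. 2016. Error-driven learning in Optimality Theory and Harmonic Grammar: a comparison. *Phonology* 33:493–532.

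Magri, Giorgio. 2018. Efficient computation of implicational universals in constraint-based phonology through the Hyperplane Separation Theorem. In *Proceedings of the 15th SIGMORPHON Workshop*, 1–10.

Minsky, Marvin, and Seymour Papert. 1969. *Perceptrons: An introduction to computational geometry*. MIT Press.

Nielsen, Mogens, Gordon Plotkin, and Glynn Winskel. 1981. Petri nets, event structures and domains, part I. *Theoretical Computer Science* 13:85–108.

Novikoff, Albert B. J. 1962. On convergence proofs on Perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume XII, 615–622.

Oxley, James. 2011. *Matroid theory*. 2nd edition. Oxford University Press.

Pater, Joe. 2009. Weighted constraints in generative linguistics. *Cognitive Science* 33:999–1035.

Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: Constraint interaction in generative grammar*. Blackwell.

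Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.
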